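# Sharp rates for Gaussian delay-coordinate kernels in the infinite-delay limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov operators built from a Gaussian kernel on delay-coordinate data converge, as the number $Q$ of delays grows, to a compact operator commuting with the Koopman operator. This theorem of Das and Giannakis comes with no rate. We determine the rate for every invertible ergodic system, every bounded observation map into $\mathbb R^d$, and every fixed bandwidth. With bistochastic normalization, the largest operator-norm error over $Q$ or more delays is comparable to an explicit functional of the power spectrum of the observations. The constants depend only on $d$ and on the size of the observations relative to the bandwidth. No other diagonal rescaling of the kernel does better by more than such a constant. We also find the rate for the diffusion maps normalization used by Das and Giannakis. Along a subsequence it can be arbitrarily slow, even for real-analytic flows on which the bistochastic error is $O(1/Q)$.

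## 1. Introduction

Time series from complex systems often contain a few persistent oscillations buried in a chaotic background. In the operator-theoretic description of dynamics, these oscillations are eigenfunctions of the Koopman operator, and the background belongs to its continuous spectrum [1]. Kernel methods applied to long windows of consecutive measurements have been found to separate such oscillations from one another and from the background [2, 3].

Das and Giannakis [4, Theorem 1] explained this observation, extending a result for pure point spectra [5]. They proved that Markov operators built from $Q$ delays converge in norm to a compact operator $P$ that commutes with the Koopman operator. The eigenspaces of $P$ at nonzero eigenvalues are therefore spanned by Koopman eigenfunctions. Their theorem does not say how many delays are needed. They also left open the behavior at finite $Q$ for systems with purely continuous spectrum [4, Section 8.3].

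The quantitative results closest to this problem concern other quantities. The commutator with the Koopman operator is $O(1/Q)$ [4, Section 5], and Giannakis [6] used bounds of this kind to construct approximate Koopman eigenfunctions. Such bounds do not control the distance to $P$. For covariance kernels, Zhen et al. [7] identified the limiting eigenvalues. Spectral measures are known to govern rates in von Neumann's ergodic theorem [8], and Hölder continuity of a spectral measure gives decay of time averages of compact operators [9]. Rates in von Neumann's theorem control the Hilbert–Schmidt norm, which can have the wrong order here, and Hölder continuity excludes the eigenfunctions one wants to find. To our knowledge, no sharp rate for the theorem of [4] was known.

The main contribution of this work is a two-sided estimate of the operator-norm error that requires no assumption on spectral type, mixing, or smoothness. The normalization of the kernel turns out to affect the rate. We show that bistochastic scaling is optimal up to a constant among diagonal rescalings, while the normalization in [4] can lose an unbounded factor. The proofs combine a comparison between Gaussian and covariance kernels with a Hilbert-type inequality for vector weights.

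## 2. Assumptions and statement of main results

**Assumption 1.** *$T$ is an invertible, ergodic, measure-preserving transformation of a standard probability space $(X,\mu)$. The observation map $F:X\to\mathbb R^d$ is bounded and measurable. The bandwidth $\epsilon>0$ is fixed.*

This includes the setting of [4], where $T=\Phi^{\Delta t}$ samples a continuous flow on a manifold, $X$ is compact, and $F$ is continuous. Put
$$f=\sqrt{2/\epsilon}\,\Big(F-\int F\,d\mu\Big),\qquad \beta=\sum_{i=1}^d\|f_i\|_\infty^2 .$$
The constants in $\lesssim$ and $\asymp$ depend only on $d$ and $\beta$. Those in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the system. We write $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_2$ for the operator, Hilbert–Schmidt and $L^2$ norms. Inner products are conjugate-linear in the first argument. For $t\in\mathbb T=\mathbb R/2\pi\mathbb Z$, $|t|$ is the distance to $0$.

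**The Koopman operator.** The unitary operator $Uh=h\circ T$ on $L^2(X,\mu)$ has a spectral resolution $U=\int_{\mathbb T}e^{i\theta}\,d\Pi(\theta)$. By ergodicity, each eigenvalue $e^{i\omega}$ is simple and has an eigenfunction $z_\omega$ with $|z_\omega|=1$.

**The power spectrum.** The lagged covariances of $f$ determine the matrix-valued measure
$$\Sigma_{ij}(S)=\langle f_i,\Pi(S)f_j\rangle .$$
Its atoms are $\Sigma(\{\omega\})=v_\omega v_\omega^*$, where $v_\omega=\int fz_\omega\,d\mu$. Let $\sigma=\operatorname{tr}\Sigma$, and let $\nu$ be the positive measure on $\mathbb T^2$ with
$$\nu(S\times S')=\operatorname{tr}\big(\Sigma(S)\Sigma(S')\big).$$
For scalar observations, $\nu=\sigma\times\sigma$. Set
$$w_Q(t)=\frac1{1+Q^2|t|^2},\qquad J_Q(S)=\int_{\theta\in S,\ \theta'\ne\theta}w_Q(\theta-\theta')\,d\nu(\theta,\theta').$$
Our rate functions are
$$\mathcal E(Q)=\sup_{|I|=2\pi/Q}J_Q(I)^{1/2},\qquad \mathcal H(Q)=J_Q(\mathbb T)^{1/2},$$
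where $I$ ranges over arcs. Both are nonincreasing, and $\mathcal E(Q)\le\mathcal H(Q)\to0$ by dominated convergence.

**Kernel integral operators.** Let $K_Q$ be the integral operator on $L^2(X,\mu)$ with kernel
$$k_Q(x,y)=\exp\Big(-\frac1{\epsilon Q}\sum_{q=0}^{Q-1}|F(T^qx)-F(T^qy)|^2\Big).$$
A *normalization* of $k_Q$ is a bounded operator with kernel $u(x)k_Q(x,y)v(y)$, where $u$ and $v$ are positive measurable functions. We consider two in particular.

- The *bistochastic normalization* $P_Q$ has $u=v$, chosen so that $P_Q1=1$. This is Sinkhorn's scaling [10]; see Lemma 8.
- The *diffusion maps normalization* $P_Q^{\rm dm}$ has $v=1/K_Q1$ and $u=1/K_Qv$. This is the operator constructed in [4]. It is similar to a self-adjoint operator, but need not be self-adjoint.

Let $P$ be the operator with kernel
$$p=\frac{e^{g}}Z,\qquad g(x,y)=\sum_\omega|v_\omega|^2z_\omega(x)\overline{z_\omega(y)},\qquad Z=\iint e^g\,d\mu\,d\mu .$$
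By Lemma 8, this is the limit operator of [4].

**Theorem 1.** *Under Assumption 1, $P_Q$ and $P$ are real, self-adjoint, positive semidefinite, ergodic, compact Markov operators. The operator $P$ commutes with $U$, and with the whole Koopman group if $T$ samples a measure-preserving flow. Moreover, for every $Q\ge1$:*

*(i) We have*
$$\|P_Q-P\|\ \lesssim\ \mathcal E(Q)\ \lesssim\ \max_{Q\le n\le2Q}\|P_n-P\|.$$
*In particular, $\sup_{n\ge Q}\|P_n-P\|\asymp\mathcal E(Q)$.*

*(ii) Every normalization $\tilde P_Q$ of $k_Q$ satisfies $\|P_Q-P\|\lesssim\|\tilde P_Q-P\|$.*

*(iii) Claims (i) and (ii) also hold in Hilbert–Schmidt norm, with $\mathcal H$ in place of $\mathcal E$.*

The kernels of $P_Q$ are uniformly bounded, so (iii) gives their convergence in every $L^r$ with $r<\infty$. In the setting of [4] they are also continuous. Theorem 1 thus contains the statement of [4, Theorem 1].

The maximum in (i) cannot be dropped. If $T$ is a 3-cycle and $F$ is the indicator of a point, then $\mathcal E(Q)>0$, but $P_Q=P$ whenever $3$ divides $Q$.

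**Corollary 2 (spectral convergence).** *Under Assumption 1, let $\lambda>0$ be an eigenvalue of $P$ with eigenspace $W$, at distance $\kappa$ from the rest of the spectrum. For large $Q$, exactly $\dim W$ eigenvalues of $P_Q$, counted with multiplicity, lie within $\kappa/2$ of $\lambda$. With constants depending also on $\lambda$:*

*(i) Their spectral projection is within $O(\mathcal E(Q))$ of the orthogonal projection onto $W$.*

*(ii) Each of them is within $O(Q^{-1}+\mathcal H(Q)^2)$ of $\lambda$.*

**Corollary 3 (rates by spectral type).** *Under Assumption 1, the following hold.*

*(i) If $\sigma$ has no atoms, then $P$ is the projection onto constants. The second largest eigenvalue of $P_Q$ equals $\|P_Q-P\|$, and for every $Q$,*
$$\|P_Q-P\|\asymp\sup_{|I|=2\pi/Q}\sigma(I).$$

*(ii) If $\sigma$ is purely atomic, then $\|P_Q-P\|=O(1/Q)$ if and only if*
$$\sup_\omega\sum_{\omega'\ne\omega}\frac{|\langle v_\omega,v_{\omega'}\rangle|^2}{|\omega-\omega'|^2}<\infty .$$

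*(iii) Suppose that $\Sigma$ is the sum of finitely many atoms and a measure with continuous density $\Sigma'$, and that $\langle v_\omega,\Sigma'(\omega)v_\omega\rangle>0$ at some atom. Then $\|P_Q-P\|=\Theta(Q^{-1/2})$, while each nonzero eigenvalue of $P$ is approximated with error $O(1/Q)$.*

*(iv) If $\|P_Q-P\|=o(1/Q)$, then $P_Q=P$ for all $Q$.*

The error of the operators in [4] contains one more term, which reflects fluctuations in the energy of the delay window. Put
$$a_Q(x)=\exp\Big(-\frac1{2Q}\sum_{q=0}^{Q-1}|f(T^qx)|^2\Big),\qquad \chi_Q=\Big\|Pa_Q-\int a_Q\,d\mu\Big\|_2 .$$

**Theorem 4.** *(i) Under Assumption 1, for every $Q$,*
$$\|P_Q^{\rm dm}-P\|\asymp\|P_Q-P\|+\chi_Q .$$

*(ii) Let $\delta_Q>0$ tend to zero. There are a real-analytic flow on $\mathbb T^2\times\mathbb R^3$, a compactly supported invariant measure that is ergodic for its time-one map, and a real-analytic observation map into $\mathbb R^5$, such that*
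$$\|P_Q-P\|=O(1/Q),\qquad \limsup_{Q\to\infty}\frac{\|P_Q^{\rm dm}-P\|}{\delta_Q}=\infty .$$

**Remark.** Bistochastic scaling removes any factor $a(x)a(y)$ from a kernel. Landa, Coifman and Kluger [11] used this to prove robustness to heteroskedastic noise for a fixed number of points in growing dimension. The same cancellation is the reason $\chi_Q$ is absent from Theorem 1.

**Outline of the paper.** Section 3 collects the spectral tools. Section 4 finds the rate for covariance operators and transfers it to Markov operators. Section 5 proves the results above, except for Theorem 4(ii), which is proved with the examples in Section 6.

## 3. Spectral methods for delay averages

**A calculus for covariance operators.** Let $G_Q$ be the operator with kernel
$$g_Q(x,y)=\frac1Q\sum_{q=0}^{Q-1}f(T^qx)\cdot f(T^qy).$$
Let $G$ have kernel $g$, and put $\Gamma_Q=G_Q-G$. Define $A:\mathbb C^d\to L^2(X,\mu)$ by $Av=\sum_i v_if_i$. Then
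$$\Sigma(S)=A^*\Pi(S)A,\qquad G_1=AA^*,\qquad G_Q=\frac1Q\sum_{q=0}^{Q-1}U^qG_1U^{-q}.$$

The maps $Y\mapsto UY$ and $Y\mapsto YU$ are commuting unitaries on the space of Hilbert–Schmidt operators. Their joint spectral measure at $G_1$ is $\nu$, because
$$\|\Pi(S)G_1\Pi(S')\|_{HS}^2=\operatorname{tr}\big(\Sigma(S)\Sigma(S')\big).$$
In particular, $\nu$ is a positive measure. It is symmetric and satisfies $\nu\le\sigma\times\sigma$.

For a bounded Borel function $\varphi$ on $\mathbb T^2$, let $[\varphi]$ be the result of applying $\varphi$ to $G_1$ in the joint functional calculus. Then
$$\|[\varphi]\|_{HS}^2=\int|\varphi|^2d\nu,\qquad
[\varphi_1(\theta)\,\varphi\,\varphi_2(\theta')]=\Big(\int\varphi_1\,d\Pi\Big)[\varphi]\Big(\int\varphi_2\,d\Pi\Big).\tag{1}$$
Since $\nu\le\sigma\times\sigma$, the mass of $\nu$ on the diagonal is carried by atoms. Hence $[1_{\theta=\theta'}]=\sum_\omega\Pi(\{\omega\})G_1\Pi(\{\omega\})=G$, and
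$$\Gamma_Q=[D_Q(\theta-\theta')1_{\theta\ne\theta'}],\qquad D_Q(t)=\frac1Q\sum_{q=0}^{Q-1}e^{iqt}.\tag{2}$$
It follows that $g_Q\to g$ in $L^2$. Thus $g$ is real and symmetric, and $\Gamma_Q1=0$ because $f$ has mean zero.

**Lemma 5.** *With absolute constants, for $Q\le n\le2Q$ and $t\in\mathbb T$,*
$$|D_n(t)|^2\lesssim w_Q(t),\qquad |D_n'(t)|^2\lesssim Q^2w_Q(t),\qquad \frac1{Q+1}\sum_{m=Q}^{2Q}|D_m(t)|^2\gtrsim w_Q(t).$$

*Proof.* The geometric sum gives $|D_n|\le\min(1,\pi/(n|t|))$. Summation by parts gives $|D_n'|\le\min(n,\pi/|t|)$. These prove the first two bounds.

For the third, if $|t|\le\pi/(2Q)$ then $|D_m(t)|\ge2/\pi$ for all $m\le 2Q$. Otherwise, use $|D_m(t)|^2\ge\sin^2(mt/2)/(Q|t|)^2$. The mean of $\sin^2(mt/2)$ over $Q\le m\le2Q$ is at least $(1-|D_N(t)|)/2$, where $N=Q+1\geq2$. The function $|D_N|$ decreases on $[0,2\pi/N]$ and is at most $1/2$ on $[2\pi/N,\pi]$. Also $|D_N(\pi/(2N))|\le\cos(\pi/8)$. Hence $|D_N(t)|\le\cos(\pi/8)$, which proves the bound. ∎

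**Cauchy matrices with vector weights.** The next lemma lets us estimate operator norms without passing through Hilbert–Schmidt norms. It belongs to the family of Hilbert inequalities of Montgomery and Vaughan [12]. For the unweighted matrix $1/(x_j-x_k)$, a row-norm bound appears in Preissmann and Lévêque [13, Corollary 2]. Scalar weights fall within the two-weight theory of the Hilbert transform [14].

We give a direct proof for vector weights. It borrows the symmetrization of Melnikov and Verdera [15] and the squaring idea of the Vinogradov–Senichkin test [16]. It also uses Carleson's embedding theorem [17, Chapter II]: if a positive measure $m$ on the upper half-plane satisfies $m(I\times(0,|I|])\le K|I|$ for every interval $I$, then $\int|h|^2dm\le CK\|h\|_{H^2}^2$ for all $h$ in the Hardy space, with $C$ absolute.

**Lemma 6.** *Let $v_1,\dots,v_N\in\mathbb C^d$ and $t_1,\dots,t_N\in\mathbb T$, with $\langle v_j,v_k\rangle=0$ whenever $j\ne k$ and $t_j=t_k$. Put*
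$$B_{jk}=\frac{\langle v_j,v_k\rangle}{1-e^{i(t_j-t_k)}}\quad\text{if }t_j\ne t_k,\qquad B_{jk}=0\quad\text{otherwise}.$$
*Then $\|B\|\le C_d\max_j\big(\sum_k|B_{jk}|^2\big)^{1/2}$, where $C_d$ depends only on $d$.*

*Proof.* Constants in this proof depend only on $d$. Discard zero vectors. By continuity, we may assume that the $t_j$ are distinct points of $(-\pi,\pi)$. We have
$$1-e^{i(s-t)}=-2i\,e^{is/2}e^{-it/2}\cos\tfrac s2\,\cos\tfrac t2\,\big(\tan\tfrac s2-\tan\tfrac t2\big).$$
After multiplying $B$ by diagonal unitaries, we may therefore take
$$B_{jk}=\frac{\langle b_j,b_k\rangle}{x_j-x_k}\quad(j\ne k),\qquad b_j=\frac{v_j}{\cos(t_j/2)},\qquad x_j=2\tan(t_j/2).$$
Assume $B\neq0$, and rescale the $b_j$ so that the largest row norm is $1$. Write $m_j=|b_j|^2$ and $r_{jk}=|x_j-x_k|$, and order the indices so that $m_1\ge m_2\ge\cdots$.

Partition the unit sphere of $\mathbb C^d$ into a bounded number of sets of diameter at most $1$. Group the indices into classes according to the set containing $b_j/|b_j|$. Within a class, $|\langle b_j,b_k\rangle|\ge\frac12\sqrt{m_jm_k}$. Hence
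$$\sum_{k\ne j,\ k\text{ in the class of }j}\frac{m_jm_k}{r_{jk}^2}\le4.\tag{3}$$

*Step 1. Growth.* We claim that for every interval $I$ of length $r$,
$$\sum_{x_k\in I,\ m_k\le r}m_k\lesssim r.\tag{4}$$
Restrict all sums in this step to the indices in (4) that belong to one class. Put $M=\sum_k m_k$ and $h_j=\sum_{k\ne j}m_k/(x_j-x_k)$. For distinct $x,y,z$,
$$\frac1{(x-y)(x-z)}+\frac1{(y-x)(y-z)}+\frac1{(z-x)(z-y)}=0.$$
Thus the terms with three distinct indices cancel in $\sum_j m_jh_j^2$, and (3) gives
$$\sum_jm_jh_j^2=\sum_{j\ne k}\frac{m_jm_k^2}{r_{jk}^2}\le4M.$$
Let $x_*$ be the midpoint of $I$. By symmetrization and the Cauchy–Schwarz inequality,
$$M^2-rM\le\sum_{j\ne k}m_jm_k=2\sum_jm_j(x_j-x_*)h_j\le2rM.$$
So $M\le3r$, and summing over the classes proves (4).

*Step 2. Comparison with a Gram matrix.* By (4), Carleson's theorem applies to the measure $\sum_j m_j\delta_{x_j+im_j}$. The reproducing kernel of $H^2$ is a constant multiple of $1/(z-\bar w)$. Composing the embedding with its adjoint shows that the matrix
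$$\frac{\sqrt{m_jm_k}}{x_j-x_k+i(m_j+m_k)}$$
has norm $\lesssim1$. Expanding the inner product in coordinates, the same holds for
$$B'_{jk}=\frac{\langle b_j,b_k\rangle}{x_j-x_k+i(m_j+m_k)}.$$
Define
$$R_{jk}=|B_{jk}|\,\frac{m_j}{m_j+r_{jk}}\quad\text{for }k>j,\qquad R_{jk}=0\quad\text{for }k\le j.$$
Direct subtraction gives $|B-B'|\le\frac12\mathrm{Id}+3(R+R^\top)$ entrywise. It remains to bound $\|R\|$.

*Step 3. The remainder.* Fix $j$. Split the indices $k>j$ into the set where $r_{jk}\le m_j$, labelled $s=0$, and the sets where $2^{s-1}m_j<r_{jk}\le2^sm_j$, for $s\ge1$. On the set labelled $s$ we have $R_{jk}\le2^{1-s}|B_{jk}|$, and $\sum m_k\lesssim2^sm_j$ by (4). The Cauchy–Schwarz inequality on each set gives
$$\sum_kR_{jk}\sqrt{m_k}\lesssim\sum_{s\ge0}2^{-s/2}\sqrt{m_j}\lesssim\sqrt{m_j}.\tag{5}$$

Now let $j<l$ lie in the same class, and put
$$r=r_{jl},\qquad \rho=\frac{\sqrt{m_jm_l}}r\cdot\frac{m_j}{m_j+r}\le2R_{jl}.$$
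Every $k$ satisfies $r_{jk}\ge r/2$ or $r_{lk}\ge r/2$. In the first case, $R_{jk}\le4\rho\sqrt{m_k/m_l}$. In the second, $R_{lk}\le4\rho\sqrt{m_k/m_j}$, since $m_l\le m_j$. Applying (5) to row $l$ in the first case and to row $j$ in the second, we obtain
$$(RR^\top)_{jl}\lesssim\rho\le 2R_{jl}.$$
Also $(RR^\top)_{jj}\le1$. Let $R_\alpha$ be $R$ with the rows outside class $\alpha$ set to zero. We have shown that $R_\alpha R_\alpha^\top\lesssim\mathrm{Id}+R+R^\top$ entrywise. All entries are nonnegative, so
$$\|R\|^2\le\sum_\alpha\|R_\alpha R_\alpha^\top\|\lesssim1+\|R\|.$$
As $R$ is a finite matrix, this gives $\|R\|\lesssim1$. ∎

## 4. Kernel integral operators with finitely many delays

### 4.1. Asymptotic behavior of the covariance operators

**Proposition 7.** *For every $Q\ge1$,*
$$\|\Gamma_Q\|\lesssim\mathcal E(Q)\lesssim\max_{Q\le n\le2Q}\|\Gamma_n\|.$$
*The same holds in Hilbert–Schmidt norm with $\mathcal H$ in place of $\mathcal E$.*

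*Proof.* The Hilbert–Schmidt statement follows from (1), (2) and Lemma 5, as in the classical spectral treatment of von Neumann's theorem [8]. We turn to the operator norm and write $\mathcal E=\mathcal E(Q)$.

*Upper bound.* Partition $\mathbb T$ into $Q$ consecutive equal arcs $I_a$, $a\in\mathbb Z/Q\mathbb Z$, with midpoints $t_a$. Let $\Pi_a=\Pi(I_a)$, and let $\ell_{ab}$ be the cyclic distance between $a$ and $b$. Let $\nu_{ab}$ be the $\nu$-measure of $I_a\times I_b$ with the diagonal removed. By the definition of $\mathcal E$,
$$\sum_b\frac{\nu_{ab}}{(1+\ell_{ab})^2}\lesssim\mathcal E^2\quad\text{for every }a.\tag{6}$$

Define $\psi$ on $I_a\times I_b$ to be $1/\big(Q(1-e^{i(t_a-t_b)})\big)$ if $a\ne b$, and $0$ if $a=b$. Since $|1-e^{it}|\ge2|t|/\pi$, we have $|\psi|\le1/(4\ell_{ab})$ for $a\ne b$. Put
$$\varphi=D_Q(\theta-\theta')1_{\theta\ne\theta'}-\big(1-e^{iQ(\theta-\theta')}\big)\psi .$$
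By (1) and (2),
$$\Gamma_Q=[\varphi]+[\psi]-U^Q[\psi]U^{-Q}.$$

The function $\varphi$ vanishes on the diagonal, and $|\varphi|\le2$ on blocks with $\ell_{ab}\le1$. On a block with $\ell_{ab}\ge2$, the formula $D_Q(t)=(1-e^{iQt})/(Q(1-e^{it}))$ gives
$$|\varphi|\le\frac2Q\cdot\frac{2\pi/Q}{|1-e^{i(\theta-\theta')}|\,|1-e^{i(t_a-t_b)}|}\lesssim\frac1{\ell_{ab}^2}.$$
Hence $\|\Pi_a[\varphi]\Pi_b\|\lesssim\sqrt{\nu_{ab}}\,(1+\ell_{ab})^{-2}$ for all $a,b$. These bounds form a symmetric matrix whose row sums are $\lesssim\mathcal E$, by (6) and the Cauchy–Schwarz inequality. Schur's test gives $\|[\varphi]\|\lesssim\mathcal E$.

For $[\psi]$, take singular value decompositions $\Pi_aA=\sum_se_{a,s}\langle v_{a,s},\cdot\rangle$, each with at most $d$ terms. The $e_{a,s}$ form an orthonormal family. For fixed $a$, the vectors $v_{a,s}\in\mathbb C^d$ are mutually orthogonal. The operator $[\psi]$ is supported on the span of the $e_{a,s}$. Its matrix there is that of Lemma 6, with vectors $v_{a,s}/\sqrt Q$ and nodes $t_a$. For $a\ne b$,
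$$\sum_{s,s'}|\langle v_{a,s},v_{b,s'}\rangle|^2=\nu_{ab},$$
so its row norms are $\lesssim\mathcal E$ by (6). Lemma 6 gives $\|[\psi]\|\lesssim\mathcal E$, which proves the upper bound.

*Lower bound.* We find a compression of $\Gamma_n$ that is close to an operator of rank at most $d$. Let $\eta\in(0,1]$, to be chosen below. Subdividing an arc that nearly attains $\mathcal E$, we obtain an arc $I$ with
$$|I|\le\eta/Q,\qquad J_Q(I)\gtrsim\eta\,\mathcal E^2.$$

Cut $I$ into $N$ equal subarcs, and put each into a set $S$ independently with probability $1/2$. Suppose $\theta\in I$ and $\theta'$ lies outside the subarc containing $\theta$. Then $(\theta,\theta')\in S\times S^c$ with probability at least $1/4$. Every pair with $\theta\in I$ and $\theta'\ne\theta$ is of this kind for large $N$. By dominated convergence, there is therefore a set $S\subset I$ with
$$V:=\int_{S\times S^c}w_Q(\theta-\theta')\,d\nu\ge J_Q(I)/5 .$$

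Fix $t\in I$ and put $Y_n=[D_n(t-\theta')1_{S\times S^c}]$. By (1), $Y_n$ has rank at most $d$. Shifting the argument of $w_Q$ by at most $1/Q$ changes its value by a bounded factor. Lemma 5 therefore gives absolute constants $C_0,c_0>0$ such that
$$\|\Pi(S)\Gamma_n\Pi(S^c)-Y_n\|_{HS}\le C_0\eta\sqrt V\quad\text{for all }n\in[Q,2Q],$$
and
$$\|Y_n\|_{HS}\ge c_0\sqrt V\quad\text{for some }n\in[Q,2Q].$$
For that $n$, we have $\|\Gamma_n\|\ge(c_0d^{-1/2}-C_0\eta)\sqrt V$. Taking $\eta=\min\{1,c_0/(2C_0\sqrt d)\}$ gives $\|\Gamma_n\|\gtrsim\mathcal E$. ∎

### 4.2. Markov normalization

Expanding the square in the Gaussian gives
$$k_Q(x,y)=a_Q(x)\,e^{g_Q(x,y)}\,a_Q(y).\tag{7}$$
So $k_Q$ and $e^{g_Q}$ have the same normalizations. Let $L_Q$ and $L$ be the operators with kernels $e^{g_Q}$ and $e^g$. Both kernels take values in $[e^{-\beta},e^\beta]$. Both operators are positive semidefinite, since the exponential series writes their kernels as sums of terms $h(x)\overline{h(y)}$.

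**Lemma 8.** *There is a unique positive function $u_Q$ with $u_QL_Qu_Q=1$, and $|\log u_Q|\le3\beta/2$. The operator $P_Q$ with kernel*
$$p_Q(x,y)=u_Q(x)e^{g_Q(x,y)}u_Q(y)$$
*and the operator $P$ have the qualitative properties stated in Theorem 1. Moreover, $P$ is the limit operator of [4].*

*Proof.* We use the standard contraction argument. A positive solution must be integrable, hence bounded above and below. Consider the map $\mathcal S\phi=-\log L_Qe^\phi$ on real $L^\infty$. Its derivative at $\phi$ is minus a Markov operator whose kernel is at least $e^{-2\beta}e^{\phi(y)}/\int e^\phi d\mu$. So $\mathcal S$ contracts the oscillation seminorm by the factor $1-e^{-2\beta}$, and has a unique fixed point modulo constants.

Since $\mathcal S(\phi+t)=\mathcal S\phi-t$, exactly one representative is a true fixed point. Its exponential is $u_Q$. The equation gives $e^{-\beta}\le u_Q\int u_Q\,d\mu\le e^\beta$. Integrating bounds $\int u_Q\,d\mu$, and the bound on $u_Q$ follows. In the setting of [4], the formula $u_Q=1/L_Qu_Q$ extends $u_Q$ continuously to the ambient manifold.

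The kernel $g$ is invariant under $T\times T$. Hence $L$ commutes with $U$, and $L1=Z$ by ergodicity. Thus $p_Q$ and $p$ are symmetric, positive semidefinite Markov kernels, bounded above and away from zero. Their operators are consequently compact and ergodic.

If $T$ samples a flow, each Koopman operator $U^t$ of the flow commutes with $U$. It therefore multiplies each $z_\omega$ by a unimodular constant. So $g$ is invariant under the product flow, and $P$ commutes with $U^t$.

Finally, $a_Q$ tends to a positive constant by the ergodic theorem. By (7), $k_\infty=\lim k_Q$ is a constant multiple of $e^g$. The limit kernel in [4] is $k_\infty$ divided by its constant row integral, and this is $p$. ∎

We now identify kernels with their operators when taking norms, while products of kernels are pointwise. Let $\|\cdot\|_*$ denote either the operator norm or the Hilbert–Schmidt norm. Define
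$$\|k\|_\otimes=\inf\Big\{\sum_i\|h_i\|_\infty\|h_i'\|_\infty:\ k(x,y)=\sum_ih_i(x)h_i'(y)\Big\},$$
where countable sums are allowed. This norm is submultiplicative, and $\|g_Q\|_\otimes,\|g\|_\otimes\le\beta$. We will use two elementary facts:
$$\|kk'\|_*\le\|k\|_\otimes\|k'\|_*,\qquad\qquad |k|\le k'\ \Longrightarrow\ \|k\|_*\le\|k'\|_*.\tag{8}$$
The first fact, applied to
$$e^{g_Q}-e^g=(g_Q-g)\sum_{n\ge1}\frac1{n!}\sum_{j=0}^{n-1}g_Q^{\,j}g^{n-1-j},$$
gives
$$\|L_Q-L\|_*\le e^\beta\|\Gamma_Q\|_*.\tag{9}$$

**Proposition 9.** *For every $Q$ and every normalization $\tilde P_Q$ of $k_Q$,*
$$\|P_Q-P\|_*\lesssim\|\Gamma_Q\|_*\lesssim\|\tilde P_Q-P\|_* .$$

*Proof.* *First inequality.* Write $u=u_Q$, $u_\infty=Z^{-1/2}$ and $h=u-u_\infty$. Subtracting $Lu_\infty=1/u_\infty$ from $L_Qu=1/u$ gives
$$Lh+\frac h{uu_\infty}=-(L_Q-L)u.$$
Take the inner product with $h$. Since $L\ge0$ and $u,u_\infty\asymp1$, (9) yields $\|h\|_2\lesssim\|\Gamma_Q\|$. Now
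$$p_Q-p=u(x)\big(e^{g_Q}-e^g\big)u(y)+e^g\big(u(x)u(y)-u_\infty^2\big).$$
The first term is controlled by (9). The second has Hilbert–Schmidt norm $\lesssim\|h\|_2$.

*Second inequality.* Write the kernel of $\tilde P_Q$ as $\tilde p=u(x)e^{g_Q}v(y)$, and put $\eta=\|\tilde P_Q-P\|_*$. Since $\|\Gamma_Q\|_*\le2\beta$, we may assume $\eta\le1/2$.

We first replace $u$ and $v$ by bounded functions. We have $\iint\tilde p\in[1/2,3/2]$. After moving a constant factor from $u$ to $v$, we may therefore assume $\int u\,d\mu=\int v\,d\mu\asymp1$. Then
$$u'=\frac1{L_Qv}\asymp1,\qquad v'=\frac1{L_Qu}\asymp1.$$
The functions $u/u'=\tilde P_Q1$ and $v/v'=\tilde P_Q^*1$ are within $\eta$ of $1$ in $L^2$. So $\|u-u'\|_2+\|v-v'\|_2\lesssim\eta$. The kernel $p'=u'(x)e^{g_Q}v'(y)$ then satisfies $\|p'-\tilde p\|_{HS}\lesssim\eta$, and hence $\|p'-p\|_*\lesssim\eta$.

Put
$$\zeta=\frac{p'}p-1=Ze^{-g}(p'-p).$$
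Then $1+\zeta\asymp1$ and $\|\zeta\|_\otimes\lesssim1$, and $\|\zeta\|_*\lesssim\eta$ by (8). Pointwise, $|\log(1+\zeta)-\zeta|\lesssim\zeta^2$. Both parts of (8) now give
$$\|\log(1+\zeta)\|_*\lesssim\|\zeta\|_*+\|\zeta^2\|_*\le(1+\|\zeta\|_\otimes)\|\zeta\|_*\lesssim\eta .$$
On the other hand,
$$\log(1+\zeta)=(g_Q-g)+\log u'(x)+\log v'(y)+\log Z .$$
Compress this operator to the functions of mean zero. The last three terms vanish, while $\Gamma_Q$ is unchanged because it is self-adjoint and annihilates constants. Hence $\|\Gamma_Q\|_*\lesssim\eta$. ∎

## 5. Proof of Theorems 1 and 4(i) and Corollaries 2 and 3

**Proof of Theorem 1.** The qualitative claims are in Lemma 8. Proposition 9 gives (ii) in both norms. With $\tilde P_Q=P_Q$, it also gives
$$\|P_Q-P\|_*\asymp\|\Gamma_Q\|_*.\tag{10}$$
Proposition 7 and the monotonicity of $\mathcal E$ and $\mathcal H$ now give (i) and the rest of (iii). ∎

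**Proof of Corollary 2.** The eigenvalue count follows from the min–max principle. Let $P_Qh=\tilde\lambda h$ with $\|h\|_2=1$ and $|\tilde\lambda-\lambda|\le\kappa/2$. Write $h=h_W+h_\perp$, and let $\Pi_W$ be the orthogonal projection onto $W$. Projecting the identity $(\tilde\lambda-P)h=(P_Q-P)h$ onto $W^\perp$ and onto $W$ gives
$$\|h_\perp\|_2=O(\mathcal E(Q)),\qquad |\tilde\lambda-\lambda|\,\|h_W\|_2\le\|\Pi_W(P_Q-P)\Pi_W\|+O(\mathcal E(Q)^2).$$
The first estimate proves (i), since the two subspaces have the same finite dimension.

Since $P$ commutes with $U$, every Koopman eigenfunction is an eigenfunction of $P$, and $W$ is spanned by finitely many of them. Put $\tau_Q=Q^{-1}+\mathcal H(Q)^2$. To prove (ii), it suffices to show that $\langle z,(P_Q-P)z'\rangle=O(\tau_Q)$ for fixed unimodular Koopman eigenfunctions $z,z'$. Let $\lambda_z,\lambda_{z'}\ge0$ be their eigenvalues under $P$.

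With $\phi=\log(u_Q\sqrt Z)$, we have
$$\log(p_Q/p)=(g_Q-g)+\phi(x)+\phi(y).$$
This function is uniformly bounded, and its $L^2$ norm is $O(\mathcal H(Q))$ by Theorem 1(iii). Hence $p_Q-p$ differs from $p\log(p_Q/p)$ by $O(\mathcal H(Q)^2)$ in $L^1$.

The function $\overline{z(x)}z'(y)p(x,y)$ is an eigenfunction of $T\times T$, with eigenvalue $e^{it}$, say. Its integral against $g_Q-g$ is therefore $D_Q(-t)$ times its integral against $g_1-g$. If $t\ne0$, this is $O(1/Q)$. If $t=0$, it is independent of $Q$ and tends to zero, so it vanishes. We conclude that
$$\langle z,(P_Q-P)z'\rangle=(\lambda_z+\lambda_{z'})\int\phi\,\bar zz'\,d\mu+O(\tau_Q).\tag{11}$$
Apply (11) to the pair $(z\overline{z'},1)$. The left side is then zero, the integral is unchanged, and its coefficient is at least $1$. So the integral is $O(\tau_Q)$. Substituting this into (11) for $(z,z')$ completes the proof. ∎

**Proof of Corollary 3.** By (10), we may work with $\Gamma_Q$.

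(i) Here $g=0$, so $p=1$. The statement on the second eigenvalue follows from $P_Q\ge0$ and $P_Q1=1$. Let $s_Q=\sup_{|I|=2\pi/Q}\sigma(I)$. Summing over a partition into $Q$ equal arcs and using $\nu\le\sigma\times\sigma$ gives $\mathcal E(Q)\lesssim s_Q$. The diagonal is $\nu$-null, so for $|I|=2\pi/Q$,
$$J_Q(I)\gtrsim\operatorname{tr}\big(\Sigma(I)^2\big)\ge\sigma(I)^2/d.$$
Thus $\mathcal E(Q)\asymp s_Q$. For $Q\le n\le2Q$, we have
$$0\le nG_n\le QG_Q+QU^QG_QU^{-Q},$$
so $\|G_n\|\le2\|G_Q\|$. Proposition 7 now gives $\|\Gamma_Q\|=\|G_Q\|\asymp s_Q$. (In this atomless case, the upper bound on $\|G_Q\|$ is a form of the large sieve inequality [18].)

(ii) Suppose the error is $O(1/Q)$. Then $\mathcal E(Q)=O(1/Q)$ by Theorem 1(i), so $Q^2J_Q(\{\omega\})$ is bounded uniformly in $Q$ and $\omega$. Monotone convergence gives the stated condition.

Conversely, in the orthonormal family $(z_\omega)$ we have $Q\Gamma_Q=Y-U^QYU^{-Q}$, where $Y$ has zero diagonal and
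$$Y_{\omega\omega'}=\frac{\langle v_\omega,v_{\omega'}\rangle}{1-e^{i(\omega-\omega')}}\qquad(\omega\ne\omega').$$
Under the stated condition, Lemma 6 bounds all finite sections of $Y$ uniformly. So $Y$ is bounded.

(iii) Since $\int_{\mathbb T}w_Q(t)\,dt=O(1/Q)$ and there are finitely many atoms, $\mathcal H(Q)^2=O(1/Q)$. Theorem 1 and Corollary 2 give the two upper bounds. As $\Pi(\{\omega\})$ has rank one, (1) and (2) give
$$\|\Gamma_Q\|^2\ge\|\Pi(\{\omega\})\Gamma_Q\|_{HS}^2\ge\int_{|\theta-\omega|\le1/Q}|D_Q(\omega-\theta)|^2\,\langle v_\omega,\Sigma'(\theta)v_\omega\rangle\,d\theta .$$
For large $Q$, this is at least a positive constant times $1/Q$.

(iv) We have $(Q+1)\Gamma_{Q+1}-Q\Gamma_Q=U^Q\Gamma_1U^{-Q}$. If $\|\Gamma_Q\|=o(1/Q)$, then $\Gamma_1=0$, and hence $\Gamma_Q=0$ for all $Q$. ∎

**Proof of Theorem 4(i).** Put $\gamma=\|\Gamma_Q\|$, $\eta=\|P_Q^{\rm dm}-P\|$ and $\bar a=\int a_Q\,d\mu$. By (7), the kernel of $P_Q^{\rm dm}$ is
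$$\frac{e^{g_Q(x,y)}}{s(x)r(y)},\qquad r=L_Qa_Q,\qquad s=L_Q(1/r).$$
The functions $a_Q,r,s$ are all $\asymp1$. By (9),
$$\|r-ZPa_Q\|_2\lesssim\gamma .\tag{12}$$
Also by (9), $P_Q^{\rm dm}-P$ differs by $\lesssim\gamma$ in operator norm from the operator with kernel
$$e^{g(x,y)}\Big(\frac1{s(x)r(y)}-\frac1Z\Big).\tag{13}$$

For the upper bound, (12) gives $\|r-Z\bar a\|_2\lesssim\gamma+\chi_Q$. Using (9) again, $\|s-1/\bar a\|_2\lesssim\gamma+\chi_Q$. So (13) has Hilbert–Schmidt norm $\lesssim\gamma+\chi_Q$, and $\eta\lesssim\gamma+\chi_Q$.

For the lower bound, Proposition 9 gives $\gamma\lesssim\eta$. Hence (13) has operator norm $\lesssim\eta$, and by (8) this remains true after multiplication by $e^{-g}$. Integrating in $x$, we obtain
$$\Big\|\frac1r\int\frac{d\mu}s-\frac1Z\Big\|_2\lesssim\eta .$$
Thus the $L^2$ distance from $r$ to the constants is $\lesssim\eta$. By (12), the same holds for $Pa_Q$, whose mean is $\bar a$. So $\chi_Q\lesssim\eta$, and (10) completes the proof. ∎

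## 6. Examples and discussion

We use the following theorem of Araújo and Melbourne [19]: the Lorenz 63 flow at the classical parameters has exponentially decaying correlations for smooth observables, with respect to its physical measure.

### 6.1. A system with continuous spectrum

Let $F$ be a smooth observation of the Lorenz 63 system that is not almost everywhere constant. Then $\Sigma$ has a continuous, nonzero density. Since $P$ projects onto constants, $\chi_Q=0$. Corollary 3(i) and Theorem 4(i) give
$$\|P_Q-P\|=\Theta(1/Q),\qquad \|P_Q^{\rm dm}-P\|=\Theta(1/Q).$$
This gives the asymptotic order of the spectral collapse seen numerically in [4, Section 8.3]. For the same system, $\mathcal H(Q)=\Theta(Q^{-1/2})$. An argument through the $L^2$ norm of the kernels, such as the one in [4], therefore cannot give the correct order.

### 6.2. A system with mixed spectrum

**Proof of Theorem 4(ii).** By rescaling $F$, we may take $\epsilon=2$. For $\alpha\in\mathbb R^2$, form the product of the Lorenz flow with the linear flow $\dot\vartheta=\alpha$ on $\mathbb T^2$. Let $T_\alpha$ be its time-one map, and let $\mu$ be the product of Haar measure and the physical measure.

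Call $\alpha$ *resonant* if $k\cdot\alpha\in2\pi\mathbb Z$ for some nonzero $k\in\mathbb Z^2$. The resonant vectors are dense, and the nonresonant vectors form a dense $G_\delta$ set. For nonresonant $\alpha$, the map $T_\alpha$ is ergodic, being the product of an ergodic rotation and a mixing map.

Let $\xi$ be the first Lorenz coordinate minus its mean. Let $h(\vartheta)=e^{\cos\vartheta_1+\cos\vartheta_2}$; its power series shows that all its Fourier coefficients are positive. Take
$$F=f=\big(\cos\vartheta_1,\ \sin\vartheta_1,\ \cos\vartheta_2,\ \sin\vartheta_2,\ \sqrt{h(\vartheta)}\,\xi\big).$$

Suppose $\alpha$ is nonresonant. The first four coordinates contribute $\cos(\vartheta_1-\vartheta_1')+\cos(\vartheta_2-\vartheta_2')$ to every $g_Q$. The fifth has exponentially decaying autocorrelation, hence a bounded spectral density. By the proof of Corollary 3(i), applied to $f_5$ alone, its covariance operator has norm $O(1/Q)$. So $g$ is the sum of the two cosines, and $\|P_Q-P\|=O(1/Q)$ by (10).

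The limit $P$ has kernel $h(\vartheta-\vartheta')/\int h$, which does not depend on $\alpha$. It is injective on functions of $\vartheta$. Using this fixed operator, define $\chi_Q(\alpha)$ for every $\alpha\in\mathbb R^2$ by the formula of Section 2. For fixed $Q$, this is continuous in $\alpha$.

Now suppose $\alpha$ is resonant. We have $|f|^2=2+h\xi^2$, and the correlations of $h\cdot(\xi^2-\int\xi^2d\mu)$ tend to zero. So the Birkhoff averages of $|f|^2$ converge in $L^2$ to
$$2+\Big(\int\xi^2d\mu\Big)\sum_{k\cdot\alpha\in2\pi\mathbb Z}\hat h(k)e^{ik\cdot\vartheta}.$$
This function of $\vartheta$ is not constant. Hence $a_Q$ converges in $L^2$ to a nonconstant function of $\vartheta$, and $\chi_Q(\alpha)$ has a positive limit.

It follows that each open set
$$O_n=\{\alpha:\ \chi_Q(\alpha)>n\delta_Q\text{ for some }Q\ge n\}$$
contains every resonant vector, and so is dense. By Baire's theorem, some nonresonant $\alpha$ lies in all the $O_n$. For this $\alpha$, $\limsup_Q\chi_Q/\delta_Q=\infty$, and Theorem 4(i) finishes the proof. ∎

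### 6.3. Discussion

**The role of the normalization.** Under bistochastic normalization, the order of the error is determined by the lagged covariances of the observations, although the kernel is nonlinear. The diffusion maps normalization also responds to slow modulation of the amplitude of the chaotic component. In Section 6.2 that modulation is nearly resonant, and a very long window is needed to average it out.

**Scope of the estimates.** The results concern the Gaussian kernel at fixed bandwidth and, like [4, Theorem 1], operators on $L^2(X,\mu)$. The constants from the proofs grow exponentially in $\beta$ and $d$, so the estimates are not uniform as $\epsilon\to0$ or $d\to\infty$. We have not estimated the further error caused by replacing $\mu$ with the sampling measure of a finite trajectory.
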